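\documentclass[11pt, a4paper, reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.4in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\torus}[1]{\RR^{#1}/\RR\mathbf{1}}
\newcommand{\tropdist}{d_{\Delta}}
\newcommand{\symdist}{d_{\mathrm{sym}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\out}{\widehat{\mathcal{C}}}
\newcommand{\K}{\texorpdfstring{$k$}{k}}

\title[Tropical \K-means++ recovers coarse types]{A short proof that tropical \K-means++ recovers the coarse types of phylogenetic trees}
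\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A theorem of Lenzen and Weis says that tropical $k$-means++ sorts binary equidistant trees by their split at the root, in expectation, if all inner nodes have nearly the same depth.
We give a short, self-contained proof that uses neither tropical convexity nor the competitive factor of $k$-means++.
It needs a weaker condition on the depths, covers non-binary trees, and bounds the probability of failure.
We also show that one factor in the printed hypothesis of the theorem has to be corrected.
\end{abstract}

\maketitle

\section{Introduction}
Different genes often suggest different phylogenetic trees for the same species.
One way to summarize such a set $\cS$ of trees is to split it into a few clusters and to report one consensus tree for each.

Lenzen and Weis \cite{LW} do this by $k$-means clustering.
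They regard an equidistant tree on $N$ taxa as a point with $n=\binom N2$ coordinates, and compare points by the \emph{asymmetric tropical distance}
\begin{equation}\label{eq:dist}
  \tropdist(x,y) \ = \ \sum_{e}(y_e-x_e)+n\max_e\,(x_e-y_e) .
\end{equation}
A \emph{clustering} is a partition $\cC$ of $\cS$ into at most $k$ nonempty sets, and its \emph{loss} is
\begin{equation}\label{eq:loss}
  \ell(\cC) \ = \ \sum_{C\in\cC}\ \min_{c}\ \sum_{s\in C}\tropdist(s,c) .
\end{equation}
The \emph{tropical $k$-means++ algorithm} searches for a clustering of small loss, starting from $k$ random seeds.

The main theorem of their paper \cite[Theorem~3.11]{LW} concerns binary trees on $N\ge3$ taxa whose inner nodes have depths in an interval $[\omega,\Omega]$.
Suppose that the trees have $k$ different \emph{coarse types}, i.e., splits at the root.
Under a condition of the form
\begin{equation}\label{eq:LW}
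  \frac{\Omega}{\omega} \ < \ 1+\frac{n+N-1}{4n(2n-N+1)(n-1)\,\lambda\,|\cS|} ,
\end{equation}
the theorem asserts that the algorithm yields the partition by coarse type \emph{in expectation}.
As the proof in \cite{LW} makes precise, this means that the expected loss of the output is smaller than the loss of every clustering other than that partition.

The factor $\lambda$ needs a comment.
The statement in \cite{LW} is printed with $\lambda=\Omega-\omega$, and in that form it is false (Example~\ref{ex:misprint}).
This appears to be a misprint: the inequality used at the end of their proof is \eqref{eq:LW} with $\lambda=2+\log k$ and with the smaller numerator $n-N+1$.
We therefore take the theorem to have $\lambda=2+\log k$, and we keep the larger numerator, which gives the stronger statement.

\subsection{Our contribution}
We prove recovery in expectation for all equidistant trees, binary or not, in a range of $\Omega/\omega-1$ that is more than $n$ times as large (Theorem~\ref{thm:main}).
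The theorem of Lenzen and Weis follows, and under its hypothesis a single run succeeds with probability greater than $1-1/n$.
The printed version follows as well, provided that $\Omega-\omega\ge 2/(N-1)$ (Corollary~\ref{cor:LW}).

The proof in \cite{LW} passes through the optimal loss.
To bound it, the authors show that each coarse type is tropically convex, and they locate the medians by a theorem of Com\u aneci and Joswig \cite{CJ}.
To bound the loss of other clusterings, they overlay two splits, count pairs of taxa in four cases, and average a pseudo-triangle inequality over all pairs in a cluster.
Finally, they import a bound on the competitive factor from Nielsen and Sun \cite{NS}.

Two observations make these steps unnecessary.
First, in suitable coordinates the coarse type of a tree is its set of zero coordinates.
Two coordinates of two trees then show that every wrong clustering has loss at least $2\omega$.
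Second, the seeds are themselves trees of $\cS$, and \emph{every} tree is a good centroid for its own coarse type.
So we never have to locate a median or to compare with the optimum.
It only remains to account for seeds that repeat a coarse type, which we do in full in Proposition~\ref{prop:seeding}.

\subsection{Structure of the paper}
Section~\ref{sec:trees} fixes coordinates and compares two tropical distances.
Section~\ref{sec:clustering} contains the algorithm, the proof and the counterexample.
Section~\ref{sec:outlook} comments on other partitions.

\subsection{Related work}
The $k$-means++ seeding is due to Arthur and Vassilvitskii \cite{AV}, whose analysis distinguishes covered from uncovered clusters.
Dasgupta \cite{Das} simplified their induction by charging each wasted seed the average cost of an uncovered cluster; see \cite{MRS,KN,Red} for refinements.
The potential function in Proposition~\ref{prop:seeding} is Dasgupta's.
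Those analyses must also estimate the expected cost of a cluster after a random point of it becomes a seed.
This is where they use the geometry of the distance, and our setting needs no such estimate.

Seeding on well separated data was studied by Ostrovsky, Rabani, Schulman and Swamy \cite{ORSS}.
For Euclidean data, estimates of the chance that each cluster receives one seed, as in Remark~\ref{rem:union}, appear for example in work of K{\l}opotek \cite{Klo}.
Tropical medians were introduced in \cite{CJ}.
It is known that the symmetric and asymmetric tropical distances can be compared; see \cite[Remark~2.7]{LW}.

\section{Phylogenetic trees in tropical coordinates}\label{sec:trees}
Fix a set $X$ of $N\ge3$ taxa, and index the coordinates of $\RR^n$ by the two-element subsets of $X$.
A \emph{tree} is a rooted tree with leaf set $X$ and with edge lengths, in which every node other than a leaf has at least two children.
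The \emph{depth} of a node is its distance from the root.
All trees are \emph{equidistant}: their leaves have a common depth, the \emph{height}.
An \emph{inner node} is a node that is neither the root nor a leaf.

A tree $t$ is identified with its vector of distances between leaves, taken in the \emph{tropical torus} $\torus n$, where $\mathbf 1=(1,\dots,1)$.
Subtracting twice the height from every coordinate gives the representative
\begin{equation}\label{eq:coords}
  t_{ab} \ = \ -2\cdot(\text{depth of the most recent common ancestor of $a$ and $b$}),
\end{equation}
which we use throughout.

For $x,y\in\torus n$ write $z=x-y$.
The \emph{symmetric tropical distance}
\[
  \symdist(x,y) \ = \ \max_e z_e-\min_e z_e
\]
is a metric on $\torus n$.
By \eqref{eq:dist} we have $\tropdist(x,y)=\sum_e(\max_f z_f-z_e)$.
The smallest of these $n$ summands is $0$ and the largest is $\symdist(x,y)$.
Hence
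\begin{equation}\label{eq:compare}
  \symdist(x,y) \ \le \ \tropdist(x,y) \ \le \ (n-1)\,\symdist(x,y) .
\end{equation}

\section{Tropical \K-means++ clustering}\label{sec:clustering}
Let $\cS\subseteq\torus n$ be a finite set of at least $k$ \emph{sites}.
The algorithm begins by drawing $k$ \emph{seeds} from $\cS$, one at a time.
At any stage, the \emph{cost} of a site $s$ is the minimum of $\tropdist(s,c)$ over the seeds $c$ drawn so far, and the cost of a set of sites is the sum of their costs.
The first seed is uniform.
Each later seed is drawn with probability proportional to its current cost.

With the seeds as initial centroids, the algorithm then alternates two steps.
The \emph{A-step} assigns each site $s$ to a centroid $c$ that minimizes $\tropdist(s,c)$.
The \emph{M-step} moves the centroid of each nonempty cluster $C$ to its \emph{tropical median}.
All we need to know about this point is that it minimizes $\sum_{s\in C}\tropdist(s,c)$ over $c\in\torus n$.
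When the assignment no longer changes, the current clustering $\out$ is returned.

Let $\Phi$ be the cost of $\cS$ after all $k$ seeds are drawn.
The total distance from the sites to their centroids equals $\Phi$ after the first A-step, and neither step increases it.
Thus
\begin{equation}\label{eq:lloyd}
  \ell(\out) \ \le \ \Phi .
\end{equation}
This holds however ties are broken, and also if the iteration is stopped early.

\subsection{The seeding}
Put $L_k=1+\sum_{j=1}^{k-1}1/j$, so that $L_k\le 2+\log k$.

\begin{proposition}\label{prop:seeding}
Let $\cS$ be partitioned into $k$ nonempty classes, and suppose that $\tropdist(s,t)\le D$ whenever $s$ and $t$ lie in the same class.
Then $\EE\,\Phi\le L_kD|\cS|$.
\end{proposition}

\begin{proof}
Call a class \emph{covered} once it contains a seed, and call a seed \emph{wasted} if its class was already covered.
Together, the covered classes always cost at most $A=D|\cS|$.

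After $j$ draws, let $w$ be the number of wasted seeds.
Then $r=k-j+w$ classes are uncovered.
Let $u_1,\dots,u_r$ be their costs, and put
\[
  U=u_1+\dots+u_r, \qquad \Psi_j=\frac{wU}{r},
\]
with $\Psi_j=0$ if $r=0$.
We have $\Psi_1=0$.
For $j=k$ we have $w=r$, so $\Psi_k=U$ and $\Phi\le A+\Psi_k$.

Now fix the first $j$ seeds, where $1\le j<k$, so that $r\ge k-j\ge1$ and $U>0$.
The next seed is wasted with probability at most $A/U$.
In that case $w$ grows by one, $r$ is unchanged and $U$ does not grow, so $\Psi_{j+1}\le\Psi_j+U/r$.

Given that the seed is not wasted, it covers the $i$th uncovered class with probability $u_i/U$.
By Cauchy--Schwarz, the other $r-1$ uncovered classes then have expected total cost at most
\[
  U-\sum_{i=1}^r\frac{u_i^2}{U} \ \le \ (r-1)\,\frac Ur .
\]
As $w$ is unchanged, the expectation of $\Psi_{j+1}$ in this case is at most $\Psi_j$.
This is also true for $r=1$, where $\Psi_{j+1}=0$.

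Altogether, the expectation of $\Psi_{j+1}-\Psi_j$ is at most $\frac AU\cdot\frac Ur\le\frac{A}{k-j}$.
Summing over $j$ gives $\EE\,\Phi\le A+\sum_{j=1}^{k-1}\frac{A}{k-j}=L_kA$.
\end{proof}

\subsection{Coarse type}
From now on we fix $0<\omega\le\Omega$.

\begin{definition}
The \emph{coarse type} of a tree is the partition of $X$ into the sets of leaves that descend from the individual children of the root.
\end{definition}

If the inner nodes of $t$ have depths in $[\omega,\Omega]$, then \eqref{eq:coords} gives
\begin{equation}\label{eq:support}
  \begin{cases}
    \ t_{ab}=0 & \text{if $a,b$ lie in different blocks of the coarse type,}\\
    \ t_{ab}\in[-2\Omega,-2\omega] & \text{if $a,b$ lie in the same block.}
  \end{cases}
\end{equation}

\begin{lemma}\label{lem:gap}
Let $s$ and $t$ be trees whose inner nodes have depths in $[\omega,\Omega]$.
\begin{enumerate}
\item If their coarse types agree, then $\tropdist(s,t)\le4(n-1)(\Omega-\omega)$.
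\item Otherwise, $\tropdist(s,c)+\tropdist(t,c)\ge2\omega$ for every $c\in\torus n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By \eqref{eq:support}, $|s_e-t_e|\le2(\Omega-\omega)$ for all $e$.
So $\symdist(s,t)\le4(\Omega-\omega)$, and \eqref{eq:compare} applies.

(2) Some pair $e$ is separated by one of the two coarse types only, say by that of $s$.
Then $s_e-t_e\ge2\omega$.
For any pair $f$ separated by the coarse type of $t$, we have $s_f-t_f=s_f\le0$.
Hence $\symdist(s,t)\ge2\omega$, and \eqref{eq:compare} gives
\[
  \tropdist(s,c)+\tropdist(t,c) \ \ge \ \symdist(s,c)+\symdist(t,c) \ \ge \ \symdist(s,t) \ \ge \ 2\omega . \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $\cS$ be a finite set of equidistant trees on the same $N\ge3$ taxa, with all inner nodes at depths in $[\omega,\Omega]$.
Let $\cC=\{C_1,\dots,C_k\}$ be the partition of $\cS$ by coarse type, and assume that
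\[
  \theta \ := \ 2(n-1)\,L_k\,|\cS|\,\Bigl(\frac\Omega\omega-1\Bigr) \ < \ 1 .
\]
Then tropical $k$-means++ yields $\cC$ in expectation: its output $\out$ satisfies
\begin{equation}\label{eq:main}
  \EE\,\ell(\out) \ \le \ 2\omega\theta \ < \ 2\omega \ \le \ \ell(\cC')
  \qquad\text{for every clustering }\cC'\ne\cC .
\end{equation}
Moreover, $\cC$ is the unique clustering of minimal loss, and $\out=\cC$ with probability at least $1-\theta$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gap}(1), Proposition~\ref{prop:seeding} applies with $D=4(n-1)(\Omega-\omega)$.
With \eqref{eq:lloyd} it gives $\EE\,\ell(\out)\le L_kD|\cS|=2\omega\theta$.

A clustering $\cC'\ne\cC$ has at most $k$ parts, so it does not refine $\cC$.
One of its clusters therefore contains two trees of different coarse types.
By Lemma~\ref{lem:gap}(2), these two alone contribute at least $2\omega$ to \eqref{eq:loss}.
This proves \eqref{eq:main}.

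By \eqref{eq:main}, some clustering has loss below $2\omega$, and it can only be $\cC$.
Finally, Markov's inequality gives $\Pr[\out\ne\cC]\le\Pr[\ell(\out)\ge2\omega]\le\theta$.
\end{proof}

The theorem of Lenzen and Weis is the first case of the following statement.

\begin{corollary}\label{cor:LW}
In Theorem~\ref{thm:main}, the assumption $\theta<1$ follows from \eqref{eq:LW} for any $\lambda\ge L_k/n$.
In particular, the conclusions of the theorem hold in each of these cases:
\begin{enumerate}
\item \eqref{eq:LW} holds with $\lambda=2+\log k$, in which case $\theta<1/n$;
\item the trees are binary, and \eqref{eq:LW} holds with $\lambda=\Omega-\omega\ge2/(N-1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $N\le n$, we have $n+N-1<2(2n-N+1)$.
So \eqref{eq:LW} gives $\theta<L_k/(n\lambda)$, which proves the first assertion and (1).
Binary trees have fewer than $2^{N-1}$ coarse types.
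Grouping the harmonic sum into dyadic blocks then gives $L_k\le N$, and (2) follows from $N/n=2/(N-1)$.
\end{proof}

\begin{remark}\label{rem:union}
For the probability of recovery alone, even Proposition~\ref{prop:seeding} can be skipped.
After $j$ draws, at least $k-j$ classes have no seed, and each of them costs at least $2\omega$ by Lemma~\ref{lem:gap}(2) with $c=t$.
So the next seed is wasted with probability at most $D|\cS|/(2\omega(k-j))$, where $D=4(n-1)(\Omega-\omega)$.
These bounds sum to at most $\theta$.
If no seed is wasted, then $\Phi\le D|\cS|<2\omega$, and already the first A-step produces $\cC$.
\end{remark}

Some lower bound on $\Omega-\omega$ is necessary in Corollary~\ref{cor:LW}(2).
Shrinking all trees by a common factor does not affect the clusters that the algorithm finds, but it eventually makes \eqref{eq:LW} true for $\lambda=\Omega-\omega$.

\begin{example}\label{ex:misprint}
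Let $X=\{a,b,c\}$, with coordinates ordered $ab,ac,bc$.
Put $p_x=(-x,0,0)$ and $q=(0,-1,0)$.
For $x>0$, the point $p_x$ is the binary tree in which $a$ and $b$ meet at depth $x/2$.
The set $\cS=\{p_1,p_3,p_4,p_5,q\}$ has two coarse types, with classes $C_1=\{p_1,p_3,p_4,p_5\}$ and $C_2=\{q\}$.

Write a point of $\torus3$ as $m=(-y,u,v)$ with $\min(u,v)=0$.
Then
\[
  \tropdist(p_x,m) \ = \ \max\{2(y-x),\,x-y\}+u+v .
\]
The sum over $C_1$ can be minimal only for $u=v=0$.
It is convex in $y$, with slope $-1$ on $(1,3)$ and slope $2$ on $(3,4)$.
So the median of $C_1$ is $p_3$, while that of $C_2$ is $q$.
But
\[
  \tropdist(p_1,q) \ = \ 3 \ < \ 4 \ = \ \tropdist(p_1,p_3) ,
\]
so the next A-step removes $p_1$ from $C_1$.
Whatever the seeds, the algorithm never returns $\{C_1,C_2\}$.
In particular, its expected loss cannot be smaller than the losses of all other clusterings.

The same is true after multiplying all five trees by $\epsilon>0$.
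Then $\omega=\epsilon/2$ and $\Omega=5\epsilon/2$, and \eqref{eq:LW} with $\lambda=\Omega-\omega$ reads $5<1+1/(192\epsilon)$.
This holds for $\epsilon=10^{-3}$.
\end{example}

\section{Outlook}\label{sec:outlook}
Trees enter the proof of Theorem~\ref{thm:main} only through Lemma~\ref{lem:gap}.
Consider any partition of a finite set $\cS\subseteq\torus n$ into $k$ classes, with $\tropdist\le D$ within classes and $\symdist\ge g>0$ between them.
The same argument shows that the algorithm misses this partition with probability at most $L_kD|\cS|/g$.

Lenzen and Weis ask when the finer partition by combinatorial type can be recovered.
The bound above applies to it when trees of the same type also have nearly the same edge lengths.
We leave open how far this restriction can be relaxed.

\end{document}
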